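# Global Performance Guarantees for Trajectory Tracking with Inaccurate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model whose derivatives are roughly right can be corrected with real-life trials and then used to improve a policy. For nonlinear systems, the guarantees for this approach have been local. We ask how close to the *global* optimum it can get when the number of trials may not grow with the dimension or the horizon. We consider quadratic tracking costs. Model quality is measured by $\rho$, the derivative error times the closed-loop gain of the policies in the model.

For a linear model of a nonlinear stochastic system, the best ratio to the optimal cost in a finite class $\Pi$ attainable with $O(\log|\Pi|)$ trials is exactly $1/(1-\rho^2)$, for $\rho<1$. If the noise is independent across time and $\rho<1/\sqrt2$, a polynomial-time algorithm approaches the ratio $(1-2\rho^2)^{-2}$ against *all* feedback policies. For an arbitrary model of a deterministic system, the best ratio is exactly $\tan^2(\pi/4+\arcsin\rho)$ when $\rho<1/\sqrt2$, and no ratio is attainable otherwise. Noise lowers this threshold to a value between $1/\sqrt5$ and $1/2$. Beyond the exact ratios, or above $1/2$ with noise, every algorithm needs $\Omega(|\Pi|)$ trials in the worst case.

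## 1. Introduction

Abbeel, Quigley and Ng (2006) proposed a simple way to learn from a poor simulator. One runs the current policy, adds a time-dependent bias to the model so that it reproduces the run, and improves the policy in the corrected model. If the system is deterministic and the model's derivatives are off by at most $\epsilon$, the method reaches a policy whose gradient is $O(\epsilon)$. The hidden constant depends on the dimensions and the horizon. They left stochastic dynamics as an open problem.

A small gradient does not show that a policy is good. We would like to know how its real cost compares with the best possible cost, how many trials this takes, and how crude the model may be. In this paper we study these questions, with and without noise, for the kind of objective used in their experiments: squared deviation from a target trajectory.

Consider a cyclist trying to follow a painted line in gusty wind. One ride tells her little about what would happen far from the line. But every good way of riding stays near the line, and hence near every other good way. A decent ride therefore exposes almost the same modeling errors that the best ride would have met.

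This is the idea behind our algorithms. Replaying the biases of one trial evaluates all good policies at once, with an error proportional to the tracking errors involved. The resulting guarantees are multiplicative and global. They depend on the model only through $\rho=\epsilon L$, where $L$ bounds how much a policy's closed loop amplifies a bias. Table 1 summarizes them.

| Model | Noise | Competitor | Best ratio of costs |
|---|---|---|---|
| linear | independent across time | all policies | between $\frac1{1-\rho^2}$ and $\frac1{(1-2\rho^2)^2}$, for $\rho<\frac1{\sqrt2}$ |
| linear | arbitrary | finite class | exactly $\frac1{1-\rho^2}$; infinite for $\rho\ge1$ |
| arbitrary | none | finite class | exactly $\tan^2(\frac\pi4+\arcsin\rho)$; infinite for $\rho\ge\frac1{\sqrt2}$ |
| arbitrary | arbitrary | finite class | finite for $\rho<\frac1{\sqrt5}$; infinite for $\rho>\frac12$ |

*Table 1.* Worst-case ratios attainable with few trials. The real system may be nonlinear in every row. In the first row, $L$ is the gain of the model's linear quadratic regulator. In the others, it bounds the gains of the policies in the class.

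The table gives a two-sided answer to the question about stochastic dynamics. With a linear model and a finite class, noise does not change the best ratio at all. With a nonlinear model and $1/2<\rho<1/\sqrt2$, noise raises the number of trials from a quantity independent of $|\Pi|$ to $\Omega(|\Pi|)$.

We count real-life trials only. Our first algorithm runs in polynomial time, but the other three may enumerate the policy class or solve nonconvex problems in the model.

Section 2 defines the setting and Section 3 gives the algorithms. Section 4 proves their guarantees, and Section 5 proves the lower bounds.

## 2. Preliminaries

The real system starts from a fixed state $s_0$ and evolves by

$$s_{t+1}=\hat f_t(s_t,a_t)+g_t(s_t,a_t,\omega),\qquad t=0,\dots,H-1 .$$

States and actions lie in Euclidean spaces. The model $\hat f$ is known, and we call it *linear* if every $\hat f_t$ is affine. The error $g$ is unknown. The noise $\omega$ has an unknown law and is drawn afresh for each trial. A trial runs any policy, possibly history-dependent, and reveals the states and actions.

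We assume throughout that **each $g_t(\cdot,\cdot,\omega)$ is $\epsilon$-Lipschitz**, and that its values are square-integrable in $\omega$. For differentiable dynamics, this says that the model's Jacobian is within $\epsilon$ of the true one. The size of $g$ is not restricted.

The system is *deterministic* if $g$ does not depend on $\omega$. It has *independent noise* if $g_t$ depends only on $\omega_t$, where $\omega_0,\dots,\omega_{H-1}$ are independent. Otherwise the noise may be correlated across time in any way.

Let $z^\pi$ be the real trajectory $(s_0,a_0,\dots,a_{H-1},s_H)$ of policy $\pi$ minus a fixed target trajectory, which need not be feasible. The cost is

$$J(\pi)=\mathrm E\|z^\pi\|^2 .$$

Positive definite weights on states and on actions can be absorbed into the coordinates.

A deterministic policy has *gain* at most $L$ if its trajectory in the biased model $s_{t+1}=\hat f_t(s_t,a_t)+b_t$ is an $L$-Lipschitz function of $(b_0,\dots,b_{H-1})$. This is a property of the model and the policy. For uniformly contracting closed loops with Lipschitz feedback, it does not grow with $H$. We are given a number $\rho>0$ with $\epsilon L\le\rho$.

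We measure biases in units of $1/L$. Let $\Phi_\pi(w)$ be the deviation from the target when $\pi$ runs in the model with biases $w_t/L$. Then $\Phi_\pi$ is 1-Lipschitz if $\pi$ has gain at most $L$. A trial of $\pi$ reveals

$$w^\pi_t=L\big(s_{t+1}-\hat f_t(s_t,a_t)\big),\qquad\text{and}\qquad z^\pi=\Phi_\pi(w^\pi).$$

Let $w^\circ$ be the sequence of values of $Lg_t$ along the target. For any two policies and the same $\omega$,

$$\|w^\pi-w^{\pi'}\|\le\rho\|z^\pi-z^{\pi'}\|,\qquad \|w^\pi-w^\circ\|\le\rho\|z^\pi\|. \tag{1}$$

A *class* $\Pi$ is a set of $M\ge2$ policies of gain at most $L$, and $J^*_\Pi$ is its least cost. Costs are *normalized* if $\|z^\pi\|\le1$ for all $\pi\in\Pi$ and all $\omega$. In the last three rows of Table 1, a ratio $K$ is attainable if, for normalized costs and every $\delta>0$, expected cost $KJ^*_\Pi+\delta$ can be reached in $O_{\rho,K,\delta}(\log M)$ trials. The table lists the infimum of such $K$.

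We use two standard facts.

* **Exponential weights** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Let losses $\ell_1,\dots,\ell_N$ on $\Pi$ take values in an interval of length $R$. Set $\mu_i(\pi)\propto\exp\big(-R^{-1}\sqrt{8\ln M/N}\,\sum_{k<i}\ell_k(\pi)\big)$. Then for every $\pi$,

$$\frac1N\sum_{i=1}^N\big(\mathrm E_{\mu_i}\ell_i-\ell_i(\pi)\big)\le R\sqrt{\frac{\ln M}{2N}}. \tag{2}$$

* **Kirszbraun's theorem** (1934). A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

## 3. Algorithms

**Algorithm A (linear model, independent noise).** Let $F_t$ be the linear quadratic regulator (LQR) matrices of the model. We use the policies $a_t=F_ts_t+k_t$, which all have the same gain. Start from any $k$, fix a step size $\alpha$, and repeat $N$ times:

1. Run the current policy once and record $w$.
2. Compute the optimal $k'$ for the model with biases $w$.
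3. Replace $k$ by $(1-\alpha)k+\alpha k'$.

Return the last policy. This is the method of Abbeel et al. with a fixed step in place of the line search.

**Algorithm B (linear model, arbitrary noise).** Maintain exponential weights $\mu$ on $\Pi$. In each trial:

1. Simulate every $\pi\in\Pi$ alongside the real system, feeding each simulation the biases as they are observed.
2. At each time step, apply the $\mu$-average of the simulated actions.
3. With the resulting $z$ and $w$, charge each policy the loss $\ell(\pi)=2\langle z,\Phi_\pi(w)\rangle$.

Return the blended policy of a uniformly random trial.

**Algorithm C (arbitrary model, no noise).** A *candidate* is a pair $(x,v)$ with $x=\Phi_\pi(v)$ for some $\pi\in\Pi$. It is *consistent* with a trial $(z,w)$ if $\|v-w\|\le\rho\|x-z\|$.

1. Run any policy of $\Pi$.
2. Among the candidates consistent with all trials so far, choose one with the smallest $\|x\|$.
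3. Run its policy and go back to step 2.

After $N$ trials, return the best policy that was run. The minimum in step 2 exists, because for $\rho<1$ the consistent candidates form a nonempty compact set.

**Algorithm D (arbitrary model, arbitrary noise).** Set $\kappa=1/(\sqrt5\rho)$ and $\lambda=1/(1-\sqrt5\rho)$. Maintain exponential weights $\mu$ on $\Pi$. In each trial:

1. Run a policy drawn from $\mu$, and record $z$ and $w$.
2. For each vector $h$, define
$$\ell_h(\pi)=\min_{\|v\|\le\rho\|z\|}\Big\{\lambda\|\Phi_\pi(w+v)\|^2+2\kappa\langle h,v\rangle\Big\},\qquad \psi(h)=\mathrm E_{\pi\sim\mu}\ell_h(\pi).$$
3. Let $h$ maximize $\psi(h)-\kappa\|h\|^2$, and charge the losses $\ell_h$.

Return the policy run in a uniformly random trial.

## 4. Theoretical Results

Section 4.1 explains informally why replay gives global information. Sections 4.2 and 4.3 treat linear and arbitrary models.

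### 4.1. Replay Error

Suppose a trial yields $(z,w)$, and we replay $w$ under another policy $\pi$ of gain at most $L$. By (1),

$$\|\Phi_\pi(w)-z^\pi\|\le\rho\|z-z^\pi\|. \tag{3}$$

So the corrected model predicts the effect of *any* such change of policy, however large, up to relative error $\rho$.

With a linear model, trajectories can be averaged. We can then arrange that no predicted change makes an acute angle with $-z$. By (3), a real change deviates from its prediction by an angle of at most $\arcsin\rho$. It can therefore shorten $z$ by no more than the factor $\sqrt{1-\rho^2}$.

Without averaging, we must test one hypothesis at a time. Each failed test confines the remaining hypotheses to a ball. In high dimensions, this guarantees progress only if the tested hypothesis lies more than $\sqrt2$ radii from the center. This is the source of the threshold $1/\sqrt2$.

### 4.2. Linear Models

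**Theorem 1.** *Let the model be linear and the noise independent. Let the LQR policies have gain at most $L$, and let $\rho<1/\sqrt2$. Put $K=(1-2\rho^2)^{-2}$. Let $J^*$ be the infimum of the real cost over all policies, with no restriction on their gain, and let $J_0$ be the cost of the initial policy. For $0<\alpha\le1/4$, the output of Algorithm A satisfies*

$$\mathrm E J\le K(1+48\alpha K)\,J^*+96K\,e^{-\alpha N}J_0 .$$

*Proof.* Let $D_tv$ be the closed-loop response of the model to adding $v$ to the action at time $t$. Let $V_0$ be the span of all these responses, and let $P$ be the orthogonal projection onto $V_0$.

Our policies satisfy $\Phi(w)=y+\Gamma w$, where $\Gamma$ is a fixed linear map with $\|\Gamma\|\le1$. As $k$ varies, $y$ ranges over a translate of $V_0$. Step 2 replaces $y$ by $y-Pz$, so the update is $y\leftarrow y-\alpha Pz$. Write $h(y)=P\,\mathrm Ez$.

*Step 1: a global bound.* We show that for every $y$,

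$$J(y)\le K\big(J^*+2\|h(y)\|^2\big). \tag{4}$$

In this step, norms and inner products are those of $L^2(\omega)$. Let $\mathcal F_t$ be generated by $\omega_0,\dots,\omega_{t-1}$ and any private randomness of the competitor. Let $V$ be the closed subspace of sums $\sum_tD_tv_t$ with $v_t$ square-integrable and $\mathcal F_t$-measurable. Let $Q$ be the orthogonal projection onto $V$.

Write $w_t=\mathrm Ew_t+u_t+\xi_t$, where $\xi_t=w_t-\mathrm E[w_t\mid\mathcal F_t]$. By independence, $\mathrm E[w_t\mid\mathcal F_t]$ is a fixed $\rho$-Lipschitz function of $(s_t,a_t)$. Its variance is at most its mean squared distance from its value at the target. Hence $\|u\|\le\rho\|z\|$.

Next, $\Gamma\xi$ is orthogonal to $V$. The response to $\xi_t$ is the shortest model trajectory from its state at time $t+1$, so it is orthogonal to $D_\tau v$ for all $\tau>t$. For $\tau\le t$, the expected inner product vanishes because $\mathrm E[\xi_t\mid\mathcal F_t]=0$.

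Now $z=(I-P)\mathrm Ez+\Gamma\xi+h(y)+\Gamma u$. The first two terms are orthogonal to $V$, and $\mathrm Eu=0$. Therefore

$$\|Qz\|^2\le\|h(y)\|^2+\rho^2\|z\|^2 .$$

Let $(z',w')$ come from any policy of finite cost, run with the same $\omega$, and put $d=z'-z$. Its actions differ from our feedback law by adapted offsets, so $d-\Gamma(w'-w)\in V$. By (1),

$$\|(I-Q)d\|\le\rho\|d\| .$$

We may assume that $z$ and $d$ are nonzero. Define $\phi,\chi\in[0,\pi/2]$ by $\sin\phi=\|Qz\|/\|z\|$ and $\sin\chi=\|(I-Q)d\|/\|d\|$. Splitting along $V$ and $V^\perp$ gives $|\langle z,d\rangle|\le\|z\|\|d\|\sin(\phi+\chi)$. Thus

$$\|z'\|^2\ge\|z\|^2\cos^2(\phi+\chi)\ge\|z\|^2(1-\sin^2\phi-\sin^2\chi)^2,$$

where we used $\cos(\phi+\chi)\cos(\phi-\chi)=1-\sin^2\phi-\sin^2\chi$.

We have $\sin^2\phi+\sin^2\chi\le2\rho^2+\|h(y)\|^2/\|z\|^2$. If this upper bound is at most 1, we obtain

$$\|z'\|^2\ge(1-2\rho^2)^2\|z\|^2-2\|h(y)\|^2 .$$

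Otherwise the right side is negative and the inequality is trivial. This proves (4).

*Step 2: convergence.* Compare two values of $y$ under the same $\omega$, and denote differences by $\delta y$ and $\delta z$. By (1), $\|\delta z-\delta y\|\le\rho\|\delta z\|$. Consequently,

$$2\langle\delta z,\delta y\rangle\ge\|\delta y\|^2+\tfrac12\|\delta z\|^2,\qquad \|\delta z\|^2\le\frac{\|\delta y\|^2}{(1-\rho)^2}\le12\|\delta y\|^2. \tag{5}$$

Since $\delta y\in V_0$, the first inequality makes $y\mapsto y-\alpha h(y)$ a contraction. Let $\bar y$ be its fixed point, with trajectory $\bar z$. Then $h(\bar y)=0$, and $J(\bar y)\le KJ^*$ by (4).

Let $\Delta_i=\mathrm E\|y_i-\bar y\|^2$. We have

$$\mathrm E\langle y_i-\bar y,z_i\rangle=\mathrm E\langle y_i-\bar y,z_i-\bar z\rangle,\qquad \mathrm E\|Pz_i\|^2\le2\mathrm E\|z_i-\bar z\|^2+2KJ^* .$$

Expanding the update, and using (5) and $2\alpha^2\le\alpha/2$, gives

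$$\Delta_{i+1}\le(1-\alpha)\Delta_i+2\alpha^2KJ^* .$$

By (5), $\|y_0-\bar y\|\le2\|h(y_0)\|\le2\sqrt{J_0}$. Hence $\Delta_N\le4e^{-\alpha N}J_0+2\alpha KJ^*$. Finally $\mathrm E\|h(y_N)\|^2\le12\Delta_N$ by (5), and (4) completes the proof. □

For $\rho\le1/2$ and $J^*>0$, take $\alpha=\rho^2$. Then $O\big(\rho^{-2}\log(J_0/(\rho J^*))\big)$ trials give expected cost $(1+O(\rho^2))J^*$. The constants do not depend on the dimensions, the horizon or the noise level, although the optimal policy may be a complicated nonlinear function of the state.

Against a finite class, we can allow any noise and obtain the exact constant.

**Theorem 2.** *Let the model be linear, the costs normalized and $\rho<1$. Put $b=(1+\rho)/(1-\rho)$. The output of Algorithm B satisfies*

$$\mathrm EJ\le\frac{J^*_\Pi+3b^2\sqrt{\ln M/N}}{1-\rho^2}.$$

*Proof.* The model is affine, so by induction on time the real state is the $\mu$-average of the simulated states. Thus $z=\mathrm E_\mu\Phi_\pi(w)$. For every $\pi\in\Pi$, (3) gives

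$$\begin{aligned}
\mathrm E_\mu\ell-\ell(\pi)&=2\langle z,z-\Phi_\pi(w)\rangle\\
&\ge\|z\|^2-\|z^\pi\|^2+\|z-z^\pi\|^2-2\rho\|z\|\|z-z^\pi\|\\
&\ge(1-\rho^2)\|z\|^2-\|z^\pi\|^2 .
\end{aligned}$$

Also by (3), $\|\Phi_\pi(w)\|\le1+\rho(1+\|z\|)$. Averaging over $\mu$ gives $\|z\|\le b$, and then $\|\Phi_\pi(w)\|\le b$. So the losses lie in an interval of length $4b^2$. Apply (2) to the best policy in $\Pi$ and take expectations. □

The proof works for each sequence of values of $\omega$ separately. The corresponding bound on the average cost of the trials therefore holds even if an adversary changes the real system between trials.

### 4.3. Arbitrary Models

For $\rho<1/\sqrt2$, let

$$C=C(\rho)=\tan\Big(\frac\pi4+\arcsin\rho\Big)=\frac{\sqrt{1-\rho^2}+\rho}{\sqrt{1-\rho^2}-\rho}.$$

This is the solution $C>1$ of

$$(C-1)^2=2\rho^2(C^2+1). \tag{6}$$

**Theorem 3.** *Let the system be deterministic, the model arbitrary and $\rho<1/\sqrt2$. Let $J_1$ be the cost of the first trial. For all $\eta\in(0,1]$ and $N\ge2$, the output of Algorithm C satisfies*

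$$J\le\max\Big\{(1+\eta)\,C^2J^*_\Pi,\ \ 100\,J_1\exp\Big(-\frac{(N-2)\eta^2}{9C^2}\Big)\Big\}.$$

*Proof.* Put $r^2=J^*_\Pi$. We may suppose that every trial has $\|z\|^2>(1+\eta)C^2r^2$. Let $S_i$ be the set of candidates with $\|x\|\le r$ that are consistent with the first $i$ trials. By (1), the real pair $q^*=(z^{\pi^*},w^{\pi^*})$ of the best policy lies in every $S_i$. So the candidate chosen for trial $i+1$ lies in $S_i$ as well.

Give candidates the Euclidean norm $|(x,v)|^2=\rho^2C\|x\|^2+\|v\|^2$. To a trial $(z,w)$ associate a center and a radius:

$$o=(-z/C,\ w),\qquad b^2=\rho^2(1+C)\big(r^2+\|z\|^2/C\big).$$

*Survivors are near $o$.* If $(x,v)$ is consistent with the trial and $\|x\|\le r$, then

$$|(x,v)-o|^2\le\rho^2C\|x+z/C\|^2+\rho^2\|x-z\|^2=\rho^2(1+C)\big(\|x\|^2+\|z\|^2/C\big)\le b^2 .$$

*The tested candidate is far from $o$.* Let $\hat q=(x,v)$ be the candidate that led to the trial. Its policy's map $\Phi_\pi$ sends $v$ to $x$ and $w$ to $z$, so $\|v-w\|\ge\|x-z\|$.

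Put $\vartheta=1-1/C-2\rho^2$. By (6), $\vartheta C(C-1)=2\rho^2(1+C)$, so $\vartheta>0$. Using $2\langle x,z\rangle\le C\|x\|^2+\|z\|^2/C$ and then $\|x\|\le r$, we get

$$\begin{aligned}
|\hat q-o|^2&\ge(1+\rho^2C)\|x\|^2+(1+\rho^2/C)\|z\|^2-2(1-\rho^2)\langle x,z\rangle\\
&\ge-\vartheta Cr^2+(1-1/C+2\rho^2/C)\|z\|^2\\
&=2b^2+\vartheta\big(\|z\|^2-C^2r^2\big).
\end{aligned}$$

Here $2b^2=\vartheta(C-1)(Cr^2+\|z\|^2)\le\vartheta C\|z\|^2$ and $\|z\|^2-C^2r^2\ge\eta\|z\|^2/2$. So $|\hat q-o|^2\ge2b^2(1+\eta/(2C))$. With $\tau=\eta/(3C)$, this implies

$$b^2\le\tfrac12(1-\tau)\,|\hat q-o|^2. \tag{7}$$

*The enclosing ball shrinks.* Suppose $S_i$ lies in a ball with center $c$ and radius $R$. Let $o$ and $b$ belong to trial $i+1$, and put $d=|c-o|$. Since $\hat q\in S_i$, (7) gives $b^2\le(1-\tau)(R^2+d^2)$. Every $q\in S_{i+1}$ then satisfies

$$|q-(1-\tau)c-\tau o|^2=(1-\tau)|q-c|^2+\tau|q-o|^2-\tau(1-\tau)d^2\le(1-\tau^2)R^2 .$$

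The first trial has $b^2\le\rho^2(1+1/C)^2J_1\le4\rho^2J_1$. Hence $S_{N-1}$ lies in a ball with $R^2\le4\rho^2J_1(1-\tau^2)^{N-2}$.

In trial $N$, both $\hat q$ and $q^*$ lie in this ball, while $|\hat q-o|\ge\sqrt2\,b$ and $|q^*-o|\le b$. So $2R\ge(\sqrt2-1)b\ge(\sqrt2-1)\rho\|z\|$. This gives $\|z\|^2\le100J_1(1-\tau^2)^{N-2}$. □

The bound does not involve $M$, and the model need not be smooth. The proof does rely on all trials sharing the same $\omega$. With noise, each trial must be used on its own, and we need a more accurate model.

**Theorem 4.** *Let the model and the noise be arbitrary, the costs normalized and $\rho<1/\sqrt5$. The output of Algorithm D satisfies*

$$\mathrm EJ\le\frac{(1+\rho)^2J^*_\Pi+4\sqrt{\ln M/N}}{(1-\sqrt5\rho)^2}.$$

*Proof.* Fix a trial, its weights $\mu$ and its noise $\omega$. Put $b_\pi=w^\pi-w^\circ$, so that $\|b_\pi\|\le\rho\|z^\pi\|$. Let $k$ denote the policy that is run.

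Since $1/\lambda+1/\kappa=1$, for every $\pi$ and every $v$ with $\|v\|\le\rho\|z^k\|$ we have

$$\|z^\pi\|^2\le\lambda\|\Phi_\pi(w^k+v)\|^2+\kappa\|b_\pi-b_k-v\|^2 .$$

Moreover,

$$\|b_\pi-b_k-v\|^2\le2\|b_\pi\|^2+2\|v\|^2+\|b_k\|^2-2\langle b_\pi,b_k\rangle+2\langle b_k,v\rangle .$$

Bounding the three squared norms and minimizing over $v$ gives

$$\|z^\pi\|^2\le\ell_{b_k}(\pi)+\kappa\rho^2\big(2\|z^\pi\|^2+3\|z^k\|^2\big)-2\kappa\langle b_\pi,b_k\rangle .$$

Average over independent $\pi,k\sim\mu$. The inner product averages to $\|\mathrm E_\mu b\|^2\ge0$, and $1-5\kappa\rho^2=1/\lambda$. Thus

$$\mathrm E_k\|z^k\|^2\le\lambda\,\mathrm E_k\psi(b_k). \tag{8}$$

The vector $b_k$ is not observed, and the choice of $h$ lets us remove it. The function $\psi$ is concave. Because $h$ maximizes $\psi(h)-\kappa\|h\|^2$, the vector $2\kappa h$ is a supergradient of $\psi$ at $h$. So

$$\psi(b_k)\le\psi(h)+2\kappa\langle h,b_k\rangle .$$

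For the best policy $\pi^*$, take $v=-b_k$ in the definition of $\ell_h$. Since $\|\Phi_{\pi^*}(w^\circ)\|\le(1+\rho)\|z^{\pi^*}\|$, we get

$$\ell_h(\pi^*)\le\lambda(1+\rho)^2\|z^{\pi^*}\|^2-2\kappa\langle h,b_k\rangle .$$

Adding the last two inequalities yields

$$\psi(b_k)\le\mathrm E_\mu\ell_h-\ell_h(\pi^*)+\lambda(1+\rho)^2\|z^{\pi^*}\|^2. \tag{9}$$

It remains to bound the losses. The function $\psi$ is $2\kappa\rho$-Lipschitz, so $\|h\|\le\rho$ and $\ell_h\ge-2\kappa\rho^2\ge-\lambda$. Taking $v=0$ and using (3) gives $\ell_h\le\lambda(1+2\rho)^2\le4\lambda$. Combine (8) and (9), take expectations, and apply (2) with $R=5\lambda$. □

## 5. Lower Bounds

We now show that the ratios in Theorems 2 and 3 cannot be improved, and that Theorem 3 does not extend to stochastic systems. The algorithm may be randomized, may use unlimited computation, and may run or return policies outside $\Pi$.

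**Theorem 5.** *Fix $\rho>0$ and $K\ge1$, and consider any of the following cases.*

* *(a) The model is linear, the system is deterministic, and $K<1/(1-\rho^2)$ or $\rho\ge1$.*
* *(b) The model is arbitrary, the system is deterministic, and $K<C(\rho)^2$ or $\rho\ge1/\sqrt2$.*
* *(c) The model is arbitrary, the noise is independent, and $\rho>1/2$.*

*There exist $\delta>0$ and $H$ such that the following holds for all large $M$. There are a model, a class of $M$ policies and $M$ real systems of the stated kind, with $\epsilon L\le\rho$ and normalized costs, such that every algorithm using at most $\delta M$ trials has $\mathrm EJ\ge KJ^*_\Pi+\delta$ on one of the systems. In (a) and (b) the dimension is $O(\log M)$, so exponentially many trials in the dimension are needed.*

Two remarks apply to all three cases. First, scaling states, actions and the target by a common factor changes neither $\epsilon$ nor $L$, so we can normalize at the end. Second, for any fixed tolerance, random sign vectors give unit vectors $u_1,\dots,u_M$ in dimension $O(\log M)$ whose pairwise inner products are within that tolerance of zero. We call such vectors *nearly orthogonal*.

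### 5.1. Linear Models

*Proof of (a).* Choose $\rho'<\min(\rho,1)$ with $K(1-\rho'^2)<1$, and a small $\tau>0$. Take nearly orthogonal vectors with tolerance $\tau^2/8$. Put $\gamma=\rho'\sqrt{1-\rho'^2}$ and $p_j=(\gamma u_j,-\rho'^2)$, so that $\|p_j\|=\rho'$.

The state is $(x,r)\in\mathbb R^2$, initially zero. The target is $x=-1$, $r=0$, $a=0$. The model is $x_{t+1}=\Lambda r_t$, $r_{t+1}=0$. In real system $j$,

$$r_{t+1}=-\frac{\rho'}\Lambda\Big(\rho'-\tau-\|(a_t,x_t)-p_j\|\Big)_+ .$$

Policy $i$ always plays $\gamma u_i$, and has gain at most $\Lambda+1$. For large $\Lambda$, we have $\epsilon L\le\rho$ and every policy of the class costs at most $2H+3$.

Under policy $j$ in system $j$, the map $x_t\mapsto x_{t+2}$ is a contraction with fixed point $-\rho'^2+\rho'\tau/(1-\rho')$. Since $\gamma^2+(1-\rho'^2)^2=1-\rho'^2$,

$$J^*_\Pi\le\big(1-\rho'^2+O(\tau)\big)H+O(1).$$

A run that agrees with the model has $x_t=0$ throughout, and so costs more than $H$. For system $j$ to depart from the model, some action must satisfy $\|(a,0)-p_j\|<\rho'-\tau$. This forces $\|a\|\le1$ and $\langle a,u_j\rangle\ge\tau/2$.

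If one action does this for $m$ indices, summing their vectors gives $m\tau/2\le\sqrt{m+m^2\tau^2/8}$. Hence $m\le8/\tau^2$.

Run the algorithm on the model itself, counting one run of its output as trial $N+1$. These runs are identical in all but $8H(N+1)/\tau^2$ of the systems. For uniformly random $j$, the expected cost is therefore at least

$$\Big(1-\frac{8H(N+1)}{\tau^2M}\Big)H .$$

Take $\tau$ small, then $H$ large, then $\delta$ small, and normalize. □

The LQR matrices of this model are zero, so its LQR policies also have gain at most $\Lambda+1$. Thus the order $\rho^2$ in Theorem 1 is optimal as well.

### 5.2. Nonlinear Models

Cases (b) and (c) use the same construction. A wrong policy causes a model error that sustains its own tracking error, and this reveals nothing about which policy is right.

**Lemma 6.** *Fix $\rho'<\min(\rho,1)$ and $\beta\ge0$ with $K\beta^2<1$. Suppose that for all large $M$ there are, for $i,j\le M$, unit vectors $u_i$, 1-Lipschitz maps $\Psi_i$ into the unit ball, and random $\rho'$-Lipschitz maps $G_j$ with finitely many realizations, such that:*

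* *(i) $\Psi_i(G_j(u_i))=u_i$ for $j\ne i$, and the law of $G_j(u_i)$ is the same for all $j\ne i$;*
* *(ii) $\Psi_j(G_j(\beta u_j))=\beta u_j$.*

*Then the lower bound of Theorem 5 holds with independent noise. If the $G_j$ are not random, the systems are deterministic.*

*Proof.* The state is $(c,x,r)$, the action is a scalar, and the initial state and the target are zero. The model is as follows.

* The first action *selects* the index $i\in\{1,\dots,M\}$ nearest to $MHa_0$, and sets $c_1=i/(MH)$ and $x_1=u_i$.
* Afterwards $c_{t+1}=c_t$, $x_2=x_1$, and $x_{t+1}=\Psi(c_t,\Lambda r_t)$ for $t\ge2$. Here $\Psi(i/(MH),\cdot)=\Psi_i$, interpolated linearly in $c$ and constant beyond the ends.
* At all times, $r_{t+1}=0$.

Real system $j$ instead has $r_{t+1}=G_j(x_t)/\Lambda$ for $t\ge1$, with an independent copy of $G_j$ at each step. Policy $i$ plays $a_0=i/(MH)$ and then zero.

We can take $\epsilon=\rho'/\Lambda$. A bias in $r$ reaches $x$ once, with factor at most $\Lambda$. All other effects of biases are bounded in terms of $M$ and $H$ alone. So $L\le\Lambda+O_{M,H}(1)$, and $\epsilon L\le\rho$ for large $\Lambda$. For large $\Lambda$, the coordinates $c$, $r$ and $a$ also add at most 3 to the cost of a run of a policy in the class. Each such run therefore costs at most $H+3$.

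In system $j$, selecting $j$ gives $\|x_{t+2}-\beta u_j\|\le\rho'\|x_t-\beta u_j\|$ by (ii). Hence

$$J^*_\Pi\le\beta^2H+\frac8{1-\rho'}+3 .$$

Selecting $i\ne j$ gives $x_t=u_i$ for all $t\ge1$ by (i). Such a run costs at least $H$, and its law does not depend on $j$.

For uniformly random $j$, the probability that one of the $N$ trials or a run of the output selects $j$ is thus at most $(N+1)/M$. The expected cost is at least $(1-(N+1)/M)H$. Take $H$ large, then $\delta$ small, and normalize. □

This model is discontinuous in the first action, which our upper bounds allow. The discontinuity serves only to handle algorithms that leave $\Pi$.

*Proof of (b).* By (6), we can choose $\beta\in(0,1)$ with

$$K\beta^2<1\qquad\text{and}\qquad\frac{1-\beta}{\sqrt{2(1+\beta^2)}}<\rho .$$

Put $b=(1-\beta)/2$. Let $\Psi_i(r)=\operatorname{clip}\big(1-b+\langle r,u_i\rangle\big)\,u_i$, where clip truncates to $[0,1]$. Define

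$$G_j(u_i)=bu_i\quad(i\ne j),\qquad G_j(\beta u_j)=-bu_j .$$

Conditions (i) and (ii) hold. For orthonormal $u_i$, the difference quotients of $G_j$ on these points are $b$ and $\sqrt2\,b/\sqrt{1+\beta^2}$. Both are strictly below $\min(\rho,1)$. They remain at most some $\rho'<\min(\rho,1)$ for nearly orthogonal vectors with a small fixed tolerance. Extend $G_j$ by Kirszbraun's theorem and apply Lemma 6. □

### 5.3. The Effect of Noise

With noise, the errors seen under a wrong policy need to agree across systems only in distribution. The following construction exploits this freedom.

*Proof of (c).* Fix a large integer $q$, and let $M\ge3$. We first define a graph. A vertex consists of:

* a sign;
* an arrangement of the labels $1,\dots,M$ in slots $0,\dots,M-1$;
* a position $p\in(\mathbb Z/q\mathbb Z)^{M-1}$.

Its *type* is the label in slot 0. For each $k\ge1$, join a negative vertex to the positive vertex obtained by swapping slots $0$ and $k$ and adding 1 to $p_k$. Every vertex has exactly one neighbor of each other type, and none of its own type. Keep one connected component, with a base vertex $o$. It contains vertices of every sign and type.

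Let $T$ be the set of pairs $(v,y)$, where $v$ is a vertex and $y$ is the indicator vector of an edge set with boundary $o+v$ modulo 2. Let $T_i^+$ and $T_i^-$ contain the pairs whose vertex has type $i$ and the given sign. A *step* moves $v$ along an edge and flips that edge's bit in $y$. For $i\ne j$, stepping is a bijection from $T_j^-$ to $T_i^+$.

Embed $T$ in Euclidean space by a map $\iota$ that lists $y$ and places each $p_k$ on its own regular $q$-gon with unit sides. A step has length $\sqrt2$. Distinct steps from the same point are orthogonal.

We claim that the distance between $\iota(T_i^+)$ and $\iota(T_i^-)$ is at least

$$D=\sqrt{4+4\cos^2(\pi/q)} .$$

Take $(v,y)\in T_i^+$ and $(v',y')\in T_i^-$. The edge set $y+y'$ modulo 2 contains a path from $v$ to $v'$. So $\|y-y'\|^2$ is at least their graph distance $m$, which is odd and at least 3. The sum of the position coordinates drops by 1 from $v$ to $v'$, so the positions differ. If $m\ge7$, the squared distance is therefore at least $8\ge D^2$.

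Suppose $m\in\{3,5\}$, and take a shortest path. Distinct vertices at distance one or two have different types, so no inner vertex has type $i$. The first edge puts label $i$ in some slot $k$, and that slot is not used again until the last edge. Both edges go from positive to negative, so $p_k$ drops by 2. Since the sum drops by 1, another coordinate changes too. The squared distance is at least $3+4\cos^2(\pi/q)+1=D^2$. This proves the claim.

Now take orthonormal $u_i$ and $\beta=0$, and let

$$\Psi_i(r)=\min\big\{1,\ \operatorname{dist}\big(r,\iota(T_i^-)/D\big)\big\}\,u_i .$$

To draw $G_j$, choose $\zeta$ uniformly from $T_j^-$. For $i\neq j$, let $\zeta_i$ be its step into $T_i^+$. Set

$$G_j(0)=\iota(\zeta)/D,\qquad G_j(u_i)=\iota(\zeta_i)/D\quad(i\ne j).$$

This map has Lipschitz constant $\rho'=\sqrt2/D$, and we extend it by Kirszbraun's theorem. Condition (ii) is immediate. Condition (i) follows from the claim and from the fact that $\zeta_i$ is uniform on $T_i^+$ for every $j\ne i$. As $q\to\infty$, $\rho'\to1/2$. So Lemma 6 applies for every $\rho>1/2$. □

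## 6. Related Work

The correction by time-dependent biases is due to Abbeel et al. (2006), and is a form of iterative learning control. Heess et al. (2015) and Buesing et al. (2019) infer noise from real trajectories and replay it in a model. Ma et al. (2024) prove dimension-independent convergence rates with approximate gradients in stochastic systems. Their guarantee concerns stationarity, whereas ours compares costs with a global optimum.

The closest performance bounds are those of Vemula et al. (2022). They bound the suboptimality of the limit of iterative learning control, at second order in the model error, when the real system is linear and deterministic. Mania et al. (2019) prove a second-order bound for certainty equivalence in linear systems. Qu et al. (2021) allow a small nonlinearity and optimize over linear controllers. Agarwal et al. (2021) bound regret for linear dynamics with exogenous disturbances. Theorem 1 covers nonlinear stochastic systems, competes with all policies and counts the trials. The fixed point in its proof is analogous to a performatively stable point (Perdomo et al., 2020).

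Without structural assumptions, competing with a policy class can take exponentially many episodes (Jia et al., 2023). Feng et al. (2019) and Wagenmaker et al. (2024) study simulators whose transition laws are uniformly close to the truth. Our model's predictions may be arbitrarily far off.

Several ingredients of our proofs are borrowed. Averaging controllers as functions of past disturbances is standard in system level synthesis (Anderson et al., 2019). Ross and Bagnell (2012) use no-regret learning to handle data whose distribution depends on the learner. Ni et al. (2019) use optimism for deterministic Lipschitz dynamics, with bounds that depend on a covering dimension. Shrinking an enclosing ball by intersection is the device of Bubeck et al. (2015). The parity vectors in Section 5.3 come from the homology covers of Arzhantseva et al. (2012). To our knowledge, the ratios and thresholds in Table 1 are new.

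## 7. Discussion

For tracking costs and small enough $\epsilon L$, a model with approximately correct derivatives gives global performance guarantees, with a number of trials independent of dimension and horizon. Against a finite class, we determined the best ratio exactly for linear models with arbitrary noise, and for arbitrary models without noise. We also showed that noise strictly reduces the error that a nonlinear model can tolerate.

Two gaps remain. The exact threshold for nonlinear models with noise lies in $[1/\sqrt5,1/2]$, and we have not determined it. Against all feedback policies, our upper and lower bounds on the excess cost differ by a factor of four as $\rho\to0$.
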